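# Dimension-free rates for smooth proximal distances: a converse of the Auslander–Teboulle theorem and a Hessian dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which smooth nondegenerate proximal distances, applied blockwise on a product of $m$ copies of a convex set, give the proximal point algorithm its classical rate uniformly in $m$. The classical estimate holds for all step sizes if and only if there is an induced proximal distance in the sense of Auslander and Teboulle. For constant step sizes and normalized problems on compact subsets, there is a dichotomy. If the metric defined by the distance is a Hessian, the error is $O(1/k)$ uniformly in $m$. Otherwise, for each large $m$, the worst-case error has exact order $m/k$ for large $k$, even for smooth objectives. The semi-distance of Miao, Huang, Lim and Chen falls in the second case on every nonpolyhedral symmetric cone. We construct another non-Bregman semi-distance which agrees with theirs on operator commuting pairs and has the classical rate.

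*2020 Mathematics Subject Classification.* 90C25, 65K05, 17C20, 53B12.

*Key words and phrases.* Proximal distance, Hessian metric, symmetric cone, natural gradient, convergence rate.

## 1. Introduction

Let $C\subset\mathbb R^n$ be open and convex. We study the problem

$$\min\{f(x)\mid x=(x_1,\dots,x_m)\in \bar C^{\,m}\},$$

where $f$ is closed, proper and convex. Second-order cone programming with $m$ cones of equal size is the model case. Given a distance-like function $d$ on $C$ and step sizes $\tau_k>0$, the proximal point algorithm is

$$x^k=\arg\min_x\Big\{f(x)+\frac1{\tau_k}\sum_{i=1}^m d(x_i,x_i^{k-1})\Big\}.\tag{1.1}$$

Put $\sigma_k=\tau_1+\dots+\tau_k$ and $\sigma_0=0$. The classical estimate for (1.1), with $x^*$ a minimizer, is

$$f(x^k)-f(x^*)\le\frac1{\sigma_k}\sum_{i=1}^m H(x_i^*,x_i^0).\tag{1.2}$$

Here $H$ vanishes on the diagonal, so the number of blocks does not enter by itself.

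Estimate (1.2) was proved for the squared Euclidean distance by Güler [9]. It was extended in [6] to Bregman distances

$$D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle,$$

and in [17] to a class of $\varphi$-divergences. Auslander and Teboulle [3] unified these results. They defined *proximal distances* and obtained (1.2) whenever $d$ has an *induced proximal distance* $H$.

Looking beyond the known families, Miao, Huang, Lim and Chen [13] studied

$$\mathbf d(x,y)=\operatorname{tr}(x+y)-2\operatorname{tr}\big(P(x^{1/2})y\big)^{1/2}.\tag{1.3}$$

They showed that it is a proximal distance on the second-order cone, and Miao and Chen [12] extended this to symmetric cones. The paper [13] asks for the resulting convergence rate, and whether $\mathbf d$ is a Bregman distance. Behind these questions is a general one: how far can a proximal distance depart from Bregman geometry and keep the classical rate?

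We answer it for *regular* proximal distances, which are smooth and nondegenerate in the sense of Definition 2.3. Such a distance defines a metric $g(x)=\nabla^2_{11}d(x,x)$.

1. An estimate of the form (1.2) holds for all $m$ and all step sizes if and only if $d$ has an induced proximal distance (Theorem 3.1).
2. Consider problems whose blocks lie in a compact convex subset of $C$, with initial distance and initial error at most one. With unit steps, the worst-case error is $O(1/k)$ uniformly in $m$ if $g$ is a Hessian there. Otherwise, for large $m$, it lies between constant multiples of $\min\{m,k^\alpha\}/k$ and $m/k$, where $\alpha>0$. No prescribed step sizes with $\sigma_k\to\infty$ remove the factor $m$ from the bound $m/\sigma_k$ (Theorem 4.5). The Hessian criterion also governs natural gradient descent with small constant steps (Corollary 4.6).
3. The function (1.3) fails both criteria on every nonpolyhedral symmetric cone. It can be changed on noncommuting pairs so that (1.2) holds (Theorems 5.1 and 5.2).

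The closest earlier result is that of Alvarez, Bolte and Brahic [1, Theorem 3.1]: the fields $x\mapsto x-c$ are all $g$-gradients exactly when $g$ is a Hessian. This identifies the metrics for which one Lyapunov argument works. It does not exclude other proofs of the same rate. Methods without a potential are studied in [10, 18], and [10] proves linear convergence for smooth strongly convex objectives and uniformly bounded, uniformly positive metrics, Hessian or not.

It is a familiar observation in online learning that a loop with nonzero circulation causes trouble when the objective may change at each step. Our difficulty is to produce this effect with one fixed convex function. We send a growing number of blocks around the loop, one after another. The use of fresh coordinates goes back to the examples of Baillon [4] and Güler [9]. Rapidly decaying gradients were used by Durand-Cartagena and Lemenant [7] to realize self-contracted curves as convex gradient flows.

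Section 2 collects the definitions. Sections 3 and 4 prove the two characterizations, Section 5 treats symmetric cones, and Section 6 lists open questions.

Throughout, products carry the Euclidean norm $\|x\|^2=\sum_i\|x_i\|^2$. Maps defined on $C$ act blockwise on products, and distances are summed over the blocks. For $c\in C$ we write $\mathbf c=(c,c,\dots)$.

## 2. Proximal distances and their metrics

We first recall two definitions from [3].

**Definition 2.1.** A function $d:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ is a *proximal distance* with respect to $C$ if, for each $y\in C$:

- (P1) $d(\cdot,y)$ is proper, l.s.c., convex, and $C^1$ on $C$;
- (P2) $\operatorname{dom}d(\cdot,y)\subset\bar C$ and $\operatorname{dom}\partial_1d(\cdot,y)=C$;
- (P3) $d(\cdot,y)$ is level bounded;
- (P4) $d(y,y)=0$.

We write $p(x,y)=\nabla_1d(x,y)$. Note that $p(y,y)=0$.

**Definition 2.2.** An *induced proximal distance* to $d$ is a function $H:C\times C\to[0,\infty)$ such that, for all $a,b,c\in C$:

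- (H1) $H(a,a)=0$;
- (H2) $\langle p(b,a),c-b\rangle\le H(c,a)-H(c,b)$.

**Definition 2.3.** A proximal distance is *regular* if it is $C^3$ on $C\times C$, each $d(\cdot,y)$ with $y\in C$ is strictly convex on $C$, and $g(x):=\nabla_{11}^2d(x,x)$ is positive definite on $C$. We call $g$ the *metric* of $d$. It is *Hessian* on an open set if $g=\nabla^2\psi$ there for some function $\psi$.

Let $d$ be regular and let $Q\subset C$ be compact and convex. Taylor's formula and compactness give $\lambda,M>0$ such that, for $x,y\in Q$,

$$\|p(x,y)-g(y)(x-y)\|\le M\|x-y\|^2,\tag{2.1}$$

$$\lambda\|x-y\|^2\le d(x,y)\le M\|x-y\|^2.\tag{2.2}$$

Given $x^{k-1}\in C^m$, a point $x^k\in C^m$ solves (1.1) if and only if

$$-p(x^k,x^{k-1})/\tau_k\in\partial f(x^k),\tag{2.3}$$

and it is then the only solution. The values $f(x^k)$ are nonincreasing.

We use two known facts.

**Lemma 2.4** (see [1, Lemma 3.1]). *A $C^1$ field $g$ of positive definite matrices on an open convex set is Hessian if and only if $Dg(x)[u]v=Dg(x)[v]u$ for all $x,u,v$.*

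**Lemma 2.5.** *Given finitely many triples $(y_k,F_k,G_k)$, put*

$$D(j,k)=F_j-F_k-\langle G_k,y_j-y_k\rangle.$$

**(a)** *If all $D(j,k)\ge0$, then $f=\max_k\{F_k+\langle G_k,\cdot-y_k\rangle\}$ satisfies $f(y_k)=F_k$ and $G_k\in\partial f(y_k)$.*

**(b)** *If all $D(j,k)\ge\|G_j-G_k\|^2/(2\varepsilon)$, then some convex function on the whole space with $\varepsilon$-Lipschitz gradient has these values and gradients.*

Part (a) is immediate. Part (b) is the interpolation theorem of Taylor, Hendrickx and Glineur [16].

## 3. Necessity of an induced proximal distance

In this section, we prove the converse of the estimate of Auslander and Teboulle. No relation between $B$ and $d$ is assumed in (b).

**Theorem 3.1.** *For a regular proximal distance $d$, the following are equivalent.*

**(a)** *$d$ has an induced proximal distance.*

**(b)** *There is a function $B:C\times C\to[0,\infty)$, vanishing on the diagonal, such that*

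$$\sigma_k\big(f(x^k)-f(x^*)\big)\le\sum_{i=1}^mB(x_i^*,x_i^0)\qquad(k\ge1)$$

*for all $m$, all step sizes, all closed proper convex $f$ with a minimizer $x^*\in C^m$, and all sequences in $C^m$ generated by (1.1).*

*Proof.* The implication (a)⇒(b) is the argument of [3]. By (2.3) and (H2),

$$\tau_k\big(f(x^k)-f(x^*)\big)\le H(x^*,x^{k-1})-H(x^*,x^k).$$

Summing gives (b) with $B=H$. We now suppose that (a) fails and disprove (b).

*Step 1: a loop with positive gain.* For a finite sequence $z_0,\dots,z_N$ in $C$, with $N\ge0$, define

$$\Gamma_c(z)=\sum_{l=1}^N\langle p(z_l,z_{l-1}),c-z_l\rangle.$$

As in Rockafellar's construction of a potential [14, Theorem 24.8], let $H(c,a)\in[0,\infty]$ be the supremum of $\Gamma_c$ over sequences starting at $a$. Prefixing $a$ to a sequence starting at $b$ gives

$$H(c,a)\ge\langle p(b,a),c-b\rangle+H(c,b).$$

If $H(c,c)=0$ for all $c$, the case $a=c$ shows that $H$ is finite, and (a) holds. Hence some sequence with $z_0=c$ has $\Gamma:=\Gamma_c(z)>0$. Appending $c$ does not change the sum, so we may assume $z_N=c$. Put $z_l=c$ for $l<0$ and $l>N$.

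*Step 2: positivity at every time lag.* For a sequence $\omega$ indexed by $\mathbb Z$ and constant outside a finite set, put

$$q_\omega(i,h)=\langle p(\omega(i),\omega(i-1)),\,\omega(i+h)-\omega(i)\rangle,\qquad \Phi_\omega(h)=\sum_iq_\omega(i,h)\quad(h\ge1).$$

For a positive integer $R$, let $\xi(i)=z_{\lfloor i/R\rfloor}$. Then

$$\Phi_\xi(h)=\sum_{l=1}^N\langle p(z_l,z_{l-1}),z_{l+\lfloor h/R\rfloor}-z_l\rangle.$$

This is $0$ for $h<R$, is $\Gamma$ for $h\ge NR$, and is always at least $-A$, where $A\ge0$ does not depend on $R$. Fix $R>2A/\Gamma$.

Next, let $J=3NR$ and $b_i=\max\{J-|i-J|,0\}$. Choose $v$ with $\langle g(c)v,v\rangle=1$, and put $\chi(i)=c+\rho b_iv$. By (2.1), as $\rho\to0$, uniformly in $h$,

$$\rho^{-2}\Phi_\chi(h)\to\sum_{l=1}^h r(l),\qquad r(l):=\sum_i(b_i-b_{i-1})(b_{i+l}-b_{i+l-1}).$$

Here $r(l)=2J-3l$ for $l\le J$, $r(l)=l-2J$ for $J\le l\le2J$, and $r(l)=0$ afterwards. The partial sums first increase and then decrease to $-J$. Thus they are at least $-J$ for all $h$. They are at least $Jh$ for $h\le NR$.

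Let $\omega=(\xi,\chi,\dots,\chi)$ with $\nu$ copies of $\chi$, where $\nu\rho^2J=\Gamma/2$. As $\nu\to\infty$, the function $\Phi_\omega=\Phi_\xi+\nu\Phi_\chi$ converges uniformly. Its limit is at least $\Gamma/2$ for $h<R$ and for $h\ge NR$, and at least $R\Gamma/2-A>0$ in between. We fix $\nu$ and $\kappa>0$ such that

$$\Phi_\omega(h)\ge2\kappa\qquad(h\ge1).$$

Note that $\omega(i)=\mathbf c$ unless $0<i<2J$.

*Step 3: amplification.* At each integer time $j\ge-2J$, start $n_j=\lceil e^{\eta j}/\eta\rceil$ copies of $\omega$ in new blocks. Thus $x^k$ consists of $n_j$ copies of $\omega(k-j)$ for each $j$. As $\eta\downarrow0$, we have $n_{k-i}/n_k\to1$ uniformly in $k\ge1$ and $1\le i\le2J$. Writing $p^k=p(x^k,x^{k-1})$, we can therefore fix $\eta>0$ so that $n_k\le2n_{k-1}$ and

$$\langle p^k,x^{k+h}-x^k\rangle=\sum_{i=1}^{2J}n_{k-i}\,q_\omega(i,h)\ge\kappa n_k\qquad(k,h\ge1).\tag{3.1}$$

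For $h\ge2J$ the left side equals $\langle p^k,\mathbf c-x^k\rangle$. Counting the nonzero blocks of $p^k$ also gives a constant $A'$ with $|\langle p^k,x^l-x^k\rangle|\le A'n_k$ for all $l$.

*Step 4: the objective.* Put $\theta=2(1+A'/\kappa)$, $\tau_k=\theta^k$, $F_k=\kappa n_k/\tau_k$, and

$$\ell_k(x)=F_k-\langle p^k,x-x^k\rangle/\tau_k.$$

By (3.1), $\ell_k(\mathbf c)\le0$ and $\ell_k(x^l)\le0$ for $l>k$. For $1\le l<k$,

$$\ell_k(x^l)\le(1+A'/\kappa)F_k\le F_{k-1}\le F_l.$$

Fix $K\ge1$, keep the finitely many blocks started before time $K$, and let $f=\max\{0,\ell_1,\dots,\ell_K\}$. Then $\mathbf c$ minimizes $f$, and $f(x^k)=F_k$ and (2.3) hold for $1\le k\le K$. Consequently,

$$\sigma_K\big(f(x^K)-f(\mathbf c)\big)\ge\kappa n_K\to\infty.$$

On the other hand, $x^0$ differs from $\mathbf c$ only in blocks started at negative times. So $\sum_iB(c,x_i^0)$ does not depend on $K$, and (b) fails. $\square$

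This proof uses geometrically growing step sizes. For bounded step sizes the criterion is different, as we show next.

## 4. The Hessian dichotomy

Fix a regular $d$, a compact convex set $Q\subset C$ with nonempty interior, and step sizes $(\tau_k)$. Let $W_m(k)$ be the supremum of $f(x^k)-\min f$ over all closed proper convex $f$ with $\operatorname{dom}f\subset Q^m$ and all $x^0$ with

$$\operatorname{dist}(x^0,\arg\min f)\le1,\qquad f(x^0)-\min f\le1.$$

The upper bounds follow by standard arguments.

**Proposition 4.1.** *There is a constant $A$, depending only on $d$ and $Q$, such that:*

**(a)** *$W_m(k)\le Am/\sigma_k$;*

**(b)** *if $g$ is Hessian on $\operatorname{int}Q$ and all $\tau_k\le\bar\tau$, then $W_m(k)\le A(1+\bar\tau)/\sigma_k$.*

*Proof.* Let $x^*$ be the minimizer nearest to $x^0$, and put $f_k=f(x^k)-f(x^*)$.

(a) Testing (1.1) at $x^{k-1}+t(x^*-x^{k-1})$ gives

$$f_k\le(1-t)f_{k-1}+Mm(\operatorname{diam}Q)^2t^2/\tau_k.$$

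Take $t=1-\sigma_{k-1}^2/\sigma_k^2\le2\tau_k/\sigma_k$. Then

$$\sigma_k^2f_k\le\sigma_{k-1}^2f_{k-1}+4Mm(\operatorname{diam}Q)^2\tau_k,$$

and we sum over $k$.

(b) Let $g=\nabla^2\psi$. Both $\psi$ and $\nabla\psi$ extend continuously to $Q$. After enlarging $M$, we have on $Q\times Q$

$$0\le D_\psi(x,y)\le M\|x-y\|^2,\qquad\|p(x,y)-\nabla\psi(x)+\nabla\psi(y)\|\le M\|x-y\|^2.$$

Apply the identity $\langle\nabla\psi(x)-\nabla\psi(y),u-x\rangle=D_\psi(u,y)-D_\psi(u,x)-D_\psi(x,y)$ in each block. This gives

$$\langle p(x^k,x^{k-1}),x^*-x^k\rangle\le D_\psi(x^*,x^{k-1})-D_\psi(x^*,x^k)+M\operatorname{diam}Q\,\|x^k-x^{k-1}\|^2.\tag{4.1}$$

By (2.3), the left side is at least $\tau_kf_k$. By (1.1) and (2.2),

$$\lambda\|x^k-x^{k-1}\|^2\le\bar\tau(f_{k-1}-f_k).$$

Summing (4.1) proves (b). $\square$

The lower bound is built in three stages. The first is a small smooth loop with a positivity property at every time lag.

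**Lemma 4.2.** *Suppose that $g$ is not Hessian on $\operatorname{int}Q$. There are $c\in\operatorname{int}Q$, $\kappa_1>0$ and a $C^2$ curve $z:\mathbb R\to\mathbb R^n$ vanishing outside $(0,1)$ such that, for all small $\rho>0$, the curve $\zeta=c+\rho z$ satisfies*

$$\Phi(h):=\int\langle g(\zeta(t))\zeta'(t),\zeta(t+h)-\zeta(t)\rangle\,dt\ge4\kappa_1\rho^3\min\{h,1\}\qquad(h>0).$$

*Proof.* By Lemma 2.4, for some $c\in\operatorname{int}Q$ the form $S(u;v,w)=\langle Dg(c)[u]v,w\rangle$ is not totally symmetric. It is symmetric in its last two arguments.

There are $v,w$ with $S(w;v,v)\ne S(v;v,w)$. Otherwise polarization would give

$$3S(w;u,v)=S(w;u,v)+S(u;v,w)+S(v;u,w),$$

whose right side is totally symmetric. Adding a multiple of $v$ to $w$ does not change $S(w;v,v)-S(v;v,w)$. So we may assume $\langle g(c)v,w\rangle=0$.

Let $b(t)=t^3(1-t)^3$ on $[0,1]$ and $b=0$ elsewhere. Put $z(t)=b(t)(v+\epsilon tw)$. Integration by parts gives

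$$I:=-\int S(z;z',z)\,dt=\frac\epsilon3\big(S(w;v,v)-S(v;v,w)\big)\int b^3\,dt+O(\epsilon^2).$$

Fix a small $\epsilon$ whose sign makes $I>0$.

Since $\int\langle g(c)z',z\rangle\,dt=0$, we have, uniformly in $h$ as $\rho\to0$,

$$\Phi(h)=\rho^2\Phi_2(h)+\rho^3\Phi_3(h)+o(\rho^3)\min\{h,1\},$$

where

$$\Phi_2(h)=\int\langle g(c)z'(t),z(t+h)\rangle\,dt,\qquad\Phi_3(h)=\int S\big(z(t);z'(t),z(t+h)-z(t)\big)\,dt.$$

Both $u(t)=b(t)$ and $u(t)=tb(t)$ are strictly log-concave on $(0,1)$. Hence, for $0<h<1$,

$$\int u'(t)u(t+h)\,dt=\frac12\int_0^{1-h}u(t)u(t+h)\big[(\log u)'(t)-(\log u)'(t+h)\big]dt>0.$$

By the orthogonality of $v$ and $w$, it follows that $\Phi_2>0$ on $(0,1)$. Moreover $\Phi_2(0)=0$, $\Phi_2'(0)>0$, and $\Phi_2=0$ on $[1,\infty)$.

The function $\Phi_3$ is continuous, is $O(h)$, and equals $I$ for $h\ge1$. Choose $h_0\in(0,1)$ with $\Phi_3\ge I/2$ on $[h_0,\infty)$. This gives the claim for $h\ge h_0$. On $(0,h_0]$ the ratio $\Phi_2(h)/h$ has a positive lower bound, so the term $\rho^2\Phi_2$ dominates for small $\rho$. $\square$

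The second stage sends infinitely many blocks around this loop at an exponentially increasing rate. For $\eta\in(0,1]$, define

$$r_j=\frac{\log j}\eta,\qquad\gamma(s)=\big(\zeta(s-r_j)\big)_{j\ge1},\qquad V(s)=g(\gamma(s))\gamma'(s),\qquad E(s)=\eta e^{\eta s}.$$

At time $s$, at most $E(s)+1$ blocks differ from $c$. The blocks with $j\ge e^{\eta s}$ have not yet moved.

**Lemma 4.3.** *One can choose $\rho,\eta,s_0$ and $a>0$ so that $\zeta$ lies in $\operatorname{int}Q$, $E(s_0)\ge1$, $\|\gamma(s_0)-\mathbf c\|\le1$, and*

$$\langle V(s),\gamma(s+h)-\gamma(s)\rangle\ge2aE(s)\min\{h,1\}\qquad(s\ge s_0,\ h>0).\tag{4.2}$$

*Proof.* Let $q_h(t)$ be the integrand of $\Phi(h)$ divided by $\min\{h,1\}$. It is $C^1$ and vanishes outside $(0,1)$. Also $|q_h|,|q_h'|\le M_1\rho^2$, with $M_1$ independent of $h$ and of small $\rho$. Choose

$$\eta=\kappa_1\rho/M_1,\qquad E(s_0)=1/\eta,\qquad a=\kappa_1\rho^3.$$

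The counting function of the points $r_j$ is $\lfloor e^{\eta r}\rfloor$, which differs from $e^{\eta r}$ by at most one. Integration by parts therefore gives

$$\sum_jq_h(s-r_j)\ge E(s)\int_0^1q_h(t)e^{-\eta t}dt-\int_0^1|q_h'|\,dt\ge E(s)(4a-\eta M_1\rho^2)-M_1\rho^2.$$

We have $\eta M_1\rho^2=a$ and $M_1\rho^2=aE(s_0)\le aE(s)$, so (4.2) follows. Finally,

$$\|\gamma(s_0)-\mathbf c\|^2\le(1/\eta+1)\rho^2\max\|z\|^2=O(\rho).$$

It remains to take $\rho$ small. $\square$

These choices are now fixed. The third stage makes points of $\gamma$ into the iterates for one convex function. Given $\Lambda,T\ge1$, put

$$\mu_k=\frac1{T+\Lambda(\sigma_{k-1}+\sigma_k)},\qquad\delta_k=\tau_k\mu_k,\qquad s_k=s_{k-1}+\delta_k\qquad(k\ge1),$$

and define

$$x^k=\gamma(s_k),\qquad G_k=-p(x^k,x^{k-1})/\tau_k.$$

To cover explicit methods too, let $y_k=\gamma(t_k)$, where either $t_k=s_k$ for all $k$, or $t_k=s_{k-1}$ for all $k$. If $m\ge e^{\eta s_N}$, only the first $m$ blocks move up to index $N$, and we discard the others.

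**Proposition 4.4.** *There are $\Lambda,T_0\ge1$ and $\kappa_0>0$, depending only on $d$ and $Q$, with the following property. For all step sizes, $T\ge T_0$, $N\ge1$ and $m\ge e^{\eta s_N}$, there is a $1$-Lipschitz piecewise linear convex function $f$ on $\mathbb R^{nm}$ with*

$$\min f=f(\mathbf c)=0,\qquad G_k\in\partial f(y_k)\quad(1\le k\le N),\qquad f(y_N)=\kappa_0\mu_NE(t_N).$$

*Suppose in addition that $\beta^{-1}\le\tau_{k+1}/\tau_k\le\beta$ for all $k$, and let $\varepsilon\in(0,1]$. After enlarging $T_0$ in terms of $\beta$ and $\varepsilon$, one can instead take $f$ convex with $\varepsilon$-Lipschitz gradient.*

*Proof.* Write

$$V_k=p(x^k,x^{k-1})/\delta_k,\qquad E_k=E(t_k),\qquad w_i=E_i(t_{i+1}-t_i),$$

so that $G_k=-\mu_kV_k$. Put $\Delta_{jk}=s_k-s_{j-1}$ for $j<k$, and $\bar\mu_i=(\mu_i+\mu_{i+1})/2$.

*Step 1: geometric estimates.* Note that $\delta_k<1/\Lambda$. The following facts hold with constants independent of $\Lambda$, $T$ and the step sizes.

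- By (2.1), each block of $V_k-V(s)$ is $O(\delta_k+|s-t_k|)$.
- Each block of $\gamma(s+h)-\gamma(s)$ is $O(\min\{h,1\})$.
- Only $O(E_k)$ blocks move during $[t_k-2,t_k+2]$. The vectors $V_k$, $V(t_k)$ and $y_{k+1}-y_k$ vanish in all other blocks.

Combine these facts with (4.2). We obtain a constant $L\ge a$ such that, for all sufficiently large $\Lambda$,

$$\langle V_k,\gamma(t_k+h)-y_k\rangle\ge aE_k\min\{h,1\}\qquad(h>0),\tag{4.3}$$

$$aw_i\le\langle V_l,y_{i+1}-y_i\rangle\le Lw_i\qquad(l=i,i+1),\tag{4.4}$$

$$|\langle V_j-V_k,y_{i+1}-y_i\rangle|\le L\Delta_{jk}w_i\qquad(j<k),\tag{4.5}$$

$$\|V_k\|^2\le LE_k,\qquad\|V_j-V_k\|^2\le LE_j\Delta_{jk}^2\quad(j<k,\ \Delta_{jk}\le1).\tag{4.6}$$

Taking $h$ large in (4.3) gives $\langle V_k,\mathbf c-y_k\rangle\ge aE_k$. Put $\ell=a/(4L)\le1/4$, and fix such a $\Lambda$ with $\Lambda\ge16/\ell^2$.

*Step 2: decay of the weights.* Both $(1+\Lambda\delta_k)/\mu_k$ and $(1-\Lambda\delta_{k+1})/\mu_{k+1}$ equal $T+2\Lambda\sigma_k$. Thus $\mu_{k+1}/\mu_k\le e^{-\Lambda(\delta_k+\delta_{k+1})/2}$, and

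$$\mu_k\le\mu_je^{-\Lambda\Delta_{jk}/2}\qquad(j<k).\tag{4.7}$$

Use $e^x-1\ge x$ and $1-e^{-x}\ge\frac12\min\{x,1\}$ for $x\ge0$. For $j<k$ we get

$$L\mu_k\Delta_{jk}\le\tfrac a2(\mu_j-\mu_k),\tag{4.8}$$

$$L\mu_j\Delta_{jk}\le\tfrac a2(\mu_j-\mu_k)\qquad\text{if }\Delta_{jk}\le\ell.\tag{4.9}$$

Let $u_k=\mu_kE_k$. By (4.7) and $\eta\le1$, we have $u_{i+1}\le u_ie^{-\Lambda(t_{i+1}-t_i)/4}$. Hence $u_k$ decreases, and

$$\mu_iw_i\le8(u_i-u_{i+1})/\Lambda.\tag{4.10}$$

*Step 3: function values.* Put $\kappa_0=a\ell/8$ and $F_N=\kappa_0u_N$. For $1\le i<N$, define

$$F_i=F_{i+1}+\tfrac12\langle\mu_iV_i+\mu_{i+1}V_{i+1},y_{i+1}-y_i\rangle.$$

By (4.4) and (4.10),

$$0<F_k\le(\kappa_0+8L/\Lambda)u_k\le a\ell u_k/4.\tag{4.11}$$

Add an index $\infty$ with $(y_\infty,F_\infty,G_\infty)=(\mathbf c,0,0)$ and $\mu_\infty=0$.

*Step 4: the interpolation inequalities.* Let $j<k\le N$. In the notation of Lemma 2.5,

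$$D(j,k)=\frac12\sum_{i=j}^{k-1}\ \sum_{l=i,i+1}\langle\mu_lV_l-\mu_kV_k,y_{i+1}-y_i\rangle.$$

Write $\mu_lV_l-\mu_kV_k=(\mu_l-\mu_k)V_l+\mu_k(V_l-V_k)$. Then (4.4), (4.5) and (4.8) give

$$D(j,k)\ge\frac a2\sum_{i=j}^{k-1}(\bar\mu_i-\mu_k)w_i.\tag{4.12}$$

The quantity $D(k,j)$ is the same double sum with $\mu_jV_j-\mu_lV_l$ in the first slot. This vector equals $(\mu_j-\mu_l)V_l+\mu_j(V_j-V_l)$. So (4.4), (4.5) and (4.9) give

$$D(k,j)\ge\frac a2\sum_{i=j}^{k-1}(\mu_j-\bar\mu_i)w_i\qquad\text{if }\Delta_{jk}\le\ell.\tag{4.13}$$

If $\Delta_{jk}>\ell$, then $t_k-t_j\ge\ell-1/\Lambda\ge\ell/2$. In this case, and also for $k=\infty$, (4.3) and (4.11) give

$$D(k,j)\ge\mu_j\langle V_j,y_k-y_j\rangle-F_j\ge a\ell u_j/4.\tag{4.14}$$

Finally, $D(j,\infty)=F_j>0$. Thus Lemma 2.5(a) applies. The resulting function is $1$-Lipschitz for large $T_0$, because

$$\|G_k\|^2\le L\mu_ku_k\le LE(s_0+1)/T^2.$$

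*Step 5: smoothness.* Assume the bound on $\tau_{k+1}/\tau_k$, and put $R=T/(\Lambda(1+\beta))$. We have

$$\mu_i-\mu_{i+1}=\Lambda(\tau_i+\tau_{i+1})\mu_i\mu_{i+1}\le\min\{\delta_i,\delta_{i+1}\}/R.$$

Hence $w_i\ge RE_j(\mu_i-\mu_{i+1})$ for $i\ge j$. With this substitution, the sums in (4.12) and (4.13) telescope. Both right sides are therefore at least

$$\tfrac14aRE_j(\mu_j-\mu_k)^2.\tag{4.15}$$

The right side of (4.14) is also at least (4.15), since $\mu_j\le1/T$. The same bound holds for $D(j,\infty)$, because

$$F_j\ge\kappa_0u_N+a\sum_{i=j}^{N-1}\bar\mu_iw_i\ge\tfrac12aRE_j\mu_N^2+\tfrac12aRE_j(\mu_j^2-\mu_N^2).$$

We claim that, for $j<k$, including $k=\infty$,

$$\|G_j-G_k\|\le4\sqrt{LE_j}\,(\mu_j-\mu_k).$$

If $\Delta_{jk}\le\ell$, apply (4.6) and (4.8) to $(\mu_j-\mu_k)V_j+\mu_k(V_j-V_k)$. Otherwise $\mu_k\le\mu_j/2$, and both gradients have norm at most $\mu_j\sqrt{LE_j}$. This proves the claim.

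It follows that $D(j,k)$ and $D(k,j)$ are at least $\frac{aR}{64L}\|G_j-G_k\|^2$. For large $T$, Lemma 2.5(b) applies. $\square$

We can now state the main result. Put

$$\Theta_k=\sum_{j=1}^k\frac{\tau_j}{1+\sigma_j}.$$

By the Abel–Dini theorem, $\Theta_k\to\infty$ whenever $\sigma_k\to\infty$. For constant step sizes, $\Theta_k=\log k+O(1)$.

**Theorem 4.5.** *Let $d$ be a regular proximal distance, and let $Q\subset C$ be compact and convex with nonempty interior.*

**(a)** *If $g$ is Hessian on $\operatorname{int}Q$ and the step sizes are bounded, then $\sup_{m,k}\sigma_kW_m(k)<\infty$.*

**(b)** *If $g$ is not Hessian on $\operatorname{int}Q$, there are positive constants $\alpha,\kappa,A,m_0$, depending only on $d$ and $Q$, such that*

$$\kappa\,\frac{\min\{m,e^{\alpha\Theta_k}\}}{1+\sigma_k}\le W_m(k)\le A\,\frac m{\sigma_k}$$

*for all step sizes, all $m\ge m_0$ and all $k\ge1$.*

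**(c)** *In case (b), suppose that $\beta^{-1}\le\tau_{k+1}/\tau_k\le\beta$ for all $k$, and let $\varepsilon\in(0,1]$. The lower bound then holds for restrictions to $Q^m$ of convex functions with $\varepsilon$-Lipschitz gradient, with $\kappa$ depending also on $\beta$ and $\varepsilon$.*

*Proof.* The upper bounds are Proposition 4.1. For the lower bounds, apply Proposition 4.4 with $N=k$ and $t_j=s_j$, and add the indicator of $Q^m$ to $f$. By (2.3), the points $x^j$ are the iterates of (1.1). Since $\|x^0-\mathbf c\|\le1$, both versions of $f$ satisfy $f(x^0)\le1$. Hence, whenever $T\ge T_0$ and $e^{\eta s_k}\le m$,

$$W_m(k)\ge\frac{\kappa_0\eta\,e^{\eta s_k}}{T+2\Lambda\sigma_k}.\tag{4.16}$$

Put $\alpha=\eta/(2\Lambda)$ and $m_0=e^{\eta(s_0+1)}$. For $T=T_0$,

$$2\Lambda(s_k-s_0)\ge\sum_{j\le k}\frac{\tau_j}{T_0+\sigma_j}\ge\Theta_k-\int_0^\infty\Big(\frac1{1+\sigma}-\frac1{T_0+\sigma}\Big)d\sigma=\Theta_k-\log T_0.\tag{4.17}$$

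If $e^{\eta s_k}\le m$ for this $T$, then (4.16) and (4.17) give the claim.

Otherwise, increase $T$ until $e^{\eta s_k}=m$. This is possible because $s_k$ decreases continuously to $s_0$ as $T\to\infty$. Now $1\le s_k-s_0\le\sigma_k/T$, so $T\le\sigma_k$. Then (4.16) is at least a constant times $m/\sigma_k$. $\square$

Three remarks on Theorem 4.5 are in order.

(1) *A regular distance with an induced proximal distance has a Hessian metric.* Taking $a=c$ in (H2) gives $H(c,b)\le\langle p(b,c),b-c\rangle=O(\|b-c\|^2)$ on $Q$. Thus (1.2) bounds $\sigma_kW_m(k)$ uniformly, which excludes case (b) for every $Q$.

(2) *The two criteria differ.* On $\mathbb R$, the distance $\frac12(x-y)^2+(x-y)^4$ has $g=1$. Summing (H2) along the cycle $0,2,1,0$ with $c=3$ would give $9\le0$.

(3) *In Hilbert space, the iterates can be unbounded.* In case (b), take $N=\infty$ in Steps 3 and 4 of Proposition 4.4, with $F_k$ the sum of all the remaining increments. The supremum of the affine functions is then a $1$-Lipschitz convex function on $\mathbf c+\ell^2$, minimized at $\mathbf c$. By (4.3) and (4.6), its proximal iterates satisfy $\|x^k-\mathbf c\|^2\ge a^2E(s_k)/L$. This tends to infinity when $\sigma_k\to\infty$.

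The same criterion applies to natural gradient descent [2],

$$x_i^k=x_i^{k-1}-\tau\,g(x_i^{k-1})^{-1}\nabla_if(x^{k-1}),\qquad i=1,\dots,m.\tag{4.18}$$

**Corollary 4.6.** *Let $g$ be a $C^1$ field of positive definite matrices on $C$, let $Q$ be as above, and fix $\tau>0$ with $g\succeq\tau I$ on $Q$. Consider all $m$, all convex $f$ on $\mathbb R^{nm}$ with $1$-Lipschitz gradient and a minimizer $x^*\in Q^m$, and all runs $x^0,\dots,x^k$ of (4.18) in $Q^m$ with $\|x^0-x^*\|\le1$.*

*If $g$ is Hessian on $\operatorname{int}Q$, the supremum of $f(x^k)-f(x^*)$ is $O(1/k)$. Otherwise it is at least $\kappa k^{\alpha-1}$ for some $\kappa,\alpha>0$ and all $k\ge1$.*

*Proof.* Put $p(x,y)=g(y)(x-y)$, so that (4.18) reads $\tau\nabla f(x^{k-1})=-p(x^k,x^{k-1})$. Inequality (4.1), Lemmas 4.2–4.3 and Proposition 4.4 use only (2.1) and the fact that $g$ is $C^1$ and positive definite. They therefore apply here.

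Convexity and the descent lemma give

$$\tau f_k\le\langle p(x^k,x^{k-1}),x^*-x^k\rangle+\tfrac\tau2\|x^k-x^{k-1}\|^2,\qquad\|x^k-x^{k-1}\|^2\le2(f_{k-1}-f_k).$$

In the Hessian case, sum these using (4.1) and $f_0\le\frac12$. In the other case, use the smooth version of Proposition 4.4 with $t_j=s_{j-1}$, $N=k+1$ and $T=T_0$. Then $f(x^k)=\kappa_0\mu_{k+1}E(s_k)$, and (4.17) finishes the proof. $\square$

## 5. Two semi-distances associated with symmetric cone

Let $\mathbb V$ be a Euclidean Jordan algebra with identity $e$, cone of squares $\mathcal K$, and inner product $\operatorname{tr}(x\circ y)$. We write $x\preceq y$ if $y-x\in\mathcal K$, and take $C=\operatorname{int}\mathcal K$. As usual, $L(x)y=x\circ y$ and $P(x)=2L(x)^2-L(x^2)$.

Let $x=\sum_i\lambda_ie^i\in C$ be a spectral decomposition, with Peirce spaces $\mathbb V_{ij}$. On $\mathbb V_{ij}$, the operators $L(x)$ and $P(x)$ act as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$; see [8]. For a smooth scalar function $u$ on $(0,\infty)$, the gradient of $\operatorname{tr}u(x)$ is $u'(x)$. Its Hessian acts on $\mathbb V_{ij}$ as the divided difference of $u'$ at $\lambda_i,\lambda_j$; see [15].

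**Theorem 5.1.** *The function $\mathbf d$ in (1.3) is a regular proximal distance with metric $g(x)=\frac12L(x)^{-1}$. Suppose that $\mathcal K$ is not polyhedral, for example a second-order cone of dimension at least three. Then $g$ is not Hessian on any nonempty open subset of $C$. Consequently, $\mathbf d$ is not a Bregman distance, it has no induced proximal distance, and Theorem 4.5(b)–(c) applies on every $Q$.*

*Proof.* By [12, 13], $\mathbf d$ is symmetric and is a proximal distance. It is smooth on $C\times C$, and symmetry gives

$$\mathbf d(x,y)=\operatorname{tr}(x+y)-2\operatorname{tr}\big(P(y^{1/2})x\big)^{1/2}.$$

The Hessian of $\operatorname{tr}(\cdot)^{1/2}$ is negative definite, so $\mathbf d(\cdot,y)$ is strictly convex.

Let $y$ have eigenvalues $\lambda_i$. At $x=y$ we have $P(y^{1/2})x=y^2$. Hence $g(y)$ acts on $\mathbb V_{ij}$ as

$$-2\cdot\lambda_i\lambda_j\cdot\frac{-1}{2\lambda_i\lambda_j(\lambda_i+\lambda_j)}=\frac1{\lambda_i+\lambda_j}.$$

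This proves the formula for $g$.

Since $Dg(x)[u]=-\frac12L(x)^{-1}L(u)L(x)^{-1}$, the condition in Lemma 2.4 becomes

$$u\circ L(x)^{-1}v=v\circ L(x)^{-1}u.$$

For $u=e$ and $0\ne v\in\mathbb V_{ij}$, it says

$$\frac2{\lambda_i+\lambda_j}=\frac12\Big(\frac1{\lambda_i}+\frac1{\lambda_j}\Big),$$

that is, $\lambda_i=\lambda_j$. If $\mathcal K$ is not polyhedral, every Jordan frame has some $\mathbb V_{ij}\neq\{0\}$ with $i<j$. The condition then fails at every point with distinct eigenvalues, and these points are dense.

A Bregman distance $D_\psi$ has metric $\nabla^2\psi$. The remaining assertions follow from Theorem 4.5 and remark (1). $\square$

We now modify $\mathbf d$. Let $\psi(x)=\operatorname{tr}(x\circ\log x-x)$, extended continuously to $\mathcal K$. For $0<s<1$, consider the normalized Jensen difference (compare [5])

$$J_s(x,y)=\frac{s\psi(x)+(1-s)\psi(y)-\psi(sx+(1-s)y)}{s(1-s)}.$$

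Define

$$\widehat{\mathbf d}(x,y)=\frac1{2\pi}\int_0^1\frac{J_s(x,y)}{\sqrt{s(1-s)}}\,ds\qquad(x,y\in\mathcal K),$$

and put $\widehat{\mathbf d}=+\infty$ elsewhere. For Hermitian matrices, extensions of $\varphi$-divergences whose metric is a multiple of $\nabla^2\psi$ were introduced by Hirche and Tomamichel [11]. The two inequalities in (5.1) below are Jordan analogues of the scalar condition $1-1/t\le\varphi'(t)\le\log t$ used in [3, 17].

**Theorem 5.2.** *On every symmetric cone:*

**(a)** *$\widehat{\mathbf d}$ is a proximal distance, with induced proximal distance $\frac12D_\psi$. On $C\times C$ it is symmetric and vanishes only on the diagonal.*

**(b)** *$\widehat{\mathbf d}(x,y)=\mathbf d(x,y)$ whenever $x,y\in C$ operator commute, and $\widehat{\mathbf d}$ is not a Bregman distance.*

*In particular, (1.2) holds for $\widehat{\mathbf d}$ with $H=\frac12D_\psi$.*

*Proof.* (a) For $x\in C$ and $w=P(x^{-1/2})v$, we have $(x+tv)^{-1}=P(x^{-1/2})(e+tw)^{-1}$. Its second derivative at $t=0$ is $2P(x^{-1/2})w^2\in\mathcal K$. The formula

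$$\log x=\int_0^\infty\big((1+t)^{-1}e-(x+te)^{-1}\big)\,dt$$

now shows that $\nabla\psi=\log$ is concave for the order $\preceq$. Equivalently, $D^3\psi(x)[v,v,z]\le0$ for $z\in\mathcal K$. So $\nabla^2\psi$ decreases along directions in $\mathcal K$.

Let $x,y\in C$ and $z_s=sx+(1-s)y$. As quadratic forms,

$$\nabla^2\psi(z_s)\le\nabla^2\psi(sx)=s^{-1}\nabla^2\psi(x).$$

Hence $J_s(\cdot,y)$ is convex. Its gradient is $(\log x-\log z_s)/(1-s)$. Concavity of the logarithm and the inequality $D_\psi(x,z_s)\ge0$ give, respectively,

$$\nabla_1J_s(x,y)\preceq\log x-\log y,\qquad\langle x,\nabla_1J_s(x,y)\rangle\ge\operatorname{tr}(x-y).\tag{5.1}$$

Thus, for every $c\in\mathcal K$,

$$\langle\nabla_1J_s(x,y),c-x\rangle\le\langle c,\log x-\log y\rangle-\operatorname{tr}(x-y)=D_\psi(c,y)-D_\psi(c,x).$$

On compact subsets of $C\times C$, the functions $J_s$ and their derivatives are bounded uniformly in $s$. We may therefore differentiate under the integral. Its weight has total mass $\frac12$, so (H2) holds with $H=\frac12D_\psi$.

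The substitution $s\mapsto1-s$ gives symmetry. Strict convexity of $\psi$ shows that $\widehat{\mathbf d}(\cdot,y)$ vanishes exactly at $y$. Fatou's lemma gives lower semicontinuity. This proves (P1) and (P4). Property (P3) follows because a closed convex function with a unique minimizer is level bounded. By (5.1), $\operatorname{tr}\nabla_1\widehat{\mathbf d}(x,y)\to-\infty$ as $x$ approaches a boundary point of $\mathcal K$. So $\widehat{\mathbf d}(\cdot,y)$ is essentially smooth, and (P2) follows from [14, Theorem 26.1].

(b) Operator commuting elements share a Jordan frame. Since $J_s$ is homogeneous of degree one, it suffices to treat scalars $x=t$ and $y=1$. We have

$$\frac{\partial^2}{\partial t^2}\widehat{\mathbf d}(t,1)=\frac1{2\pi t}\int_0^1\frac{ds}{(st+1-s)\sqrt{s(1-s)}}=\frac1{2t^{3/2}}.$$

The value and the first derivative vanish at $t=1$. Hence $\widehat{\mathbf d}(t,1)=(\sqrt t-1)^2=\mathbf d(t,1)$.

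Finally, the second derivative of $\widehat{\mathbf d}(te,ue)$ in $t$ depends on $u$. This is impossible for a Bregman distance. $\square$

## 6. Concluding remarks

For regular proximal distances, the sufficient condition of Auslander and Teboulle is also necessary for their estimate on products. With bounded step sizes satisfying $\sigma_k\to\infty$, the dimension-free rate on compact subsets holds exactly when the distance agrees with a Bregman distance to second order at the diagonal. Useful non-Bregman distances exist, as $\widehat{\mathbf d}$ shows, but to keep this rate their departure from Bregman geometry must occur at higher order.

Our lower bounds use many blocks, and they do not determine the rate on a single second-order cone. We also leave the following questions open.

- What is the exact decay exponent of $\sup_mW_m(k)$ for a given non-Hessian metric and constant steps? We have not optimized $\alpha$.
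- Is there an analogue of Theorem 4.5 for accelerated proximal methods?
- Can step sizes chosen adaptively from the objective avoid the factor $m$? Theorem 4.5 concerns step sizes prescribed in advance.
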